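# Piecewise SOS-Convex Moment Optimization over Non-Convex Supports: When Exact Semi-Definite Programs Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jeyakumar and Li gave exact Semi-Definite Program (SDP) reformulations of piecewise SOS-convex moment problems on projected spectrahedra, and asked about non-convex supports with semi-definite representable convex hulls. We show that the answer depends on the dimension and on the boundary of the support. In the plane, every compact semi-algebraic support admits exact SDPs for affine or strongly convex data. In dimension at least three, a smooth domain admits exact SDPs for all piecewise SOS-convex data if and only if its components are projected spectrahedra. For costs that are minima of strongly convex polynomials, convexity of the support is unnecessary. Under a condition at infinity, exact SDPs always exist precisely when optimal measures are always finitely supported. In that case one level of the SOS hierarchy is exact for all moment bounds. A dumbbell has this property and a solid torus does not.

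## 1 Introduction

We study the moment problem

$$
\operatorname{val}(\gamma)=\min_{\mu\in\mathcal P_\Omega}\big\{\mathbb E_\mu[g]:\ \mathbb E_\mu[h_j]\le\gamma_j,\ j=1,\dots,J\big\},\qquad g=\min_{k\le r}\max_{\ell\le L}g^k_\ell. \tag{P}
$$

Here $\Omega\subset\mathbb R^m$ is compact and semi-algebraic, $\mathcal P_\Omega$ is the set of probability measures on $\Omega$, and the *data* $g_\ell^k,h_j$ are convex polynomials.

We say that (P) has an *exact SDP reformulation* if the epigraph of $\operatorname{val}$ is a projected spectrahedron. Equivalently, one SDP, whose constraints depend affinely on $\gamma$, has value $\operatorname{val}(\gamma)$ for every $\gamma$. Its size and coefficients may depend arbitrarily on $\Omega$ and on the data.

Huang, Jeyakumar and Li [6] obtained exact SDPs when the data are SOS-convex and $\Omega$ is a projected spectrahedron. They proposed extending their representation to non-convex sets with semi-definite representable convex hulls. Later finite convergence results for piecewise polynomial losses [2] and hidden convexity [3] still assume a convex support.

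Less is known without that assumption. Helton and Nie [4] treat convex hulls under curvature conditions, which corresponds to affine data. Scheiderer handles arbitrary polynomial data on one-dimensional sets [16], and proves that this is impossible on every set of higher dimension [17]. His counterexamples do not impose convexity on the data. The finite convergence theorems in [9, 11, 15] concern one polynomial at a time, whereas (P) requires a degree bound for all Lagrange multipliers at once. Kriel and Schweighofer [8] obtain uniform bounds for non-degenerate interior zeros. On a non-convex support, zeros also lie on the boundary, where they can merge and degenerate.

A *smooth domain* is a non-empty compact set $\Omega=\{b\ge0\}$, where $b$ is a polynomial with $\nabla b\neq0$ on $\{b=0\}$. It has a *ring* if the minimizers on $\Omega$ of some strongly convex polynomial include a smoothly embedded circle.

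**Contributions.**

1. Every compact semi-algebraic $\Omega\subset\mathbb R^2$ admits exact SDPs for affine or strongly convex data. The cost may be given on any semi-algebraic partition (Theorem 4.2).
2. For $m\ge3$, a smooth domain admits exact SDPs for all SOS-convex data if and only if its components are projected spectrahedra (Theorem 4.3). This settles the question of [6] for these domains.
3. Let $m\ge3$ and $L=1$, and let the leading form of $b$ be negative definite. Exact SDPs exist for all strongly convex data if and only if $\Omega$ has no ring. This holds if and only if all optimal measures are finitely supported (Theorem 4.4).

The positive results rest on a degree bound that remains uniform as zeros merge. The negative results exclude all semi-definite lifts, by means of two new obstructions. One comes from a kink of the cost. The other comes from a *non-real* cusp on the Zariski closure of a ring.

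Section 2 proves the non-negativity certificates and Section 3 the obstructions. Section 4 derives the main theorems, Section 5 gives applications, and Section 6 concludes. The appendix constructs the SOS-convex polynomials that we need.

## 2 Non-Negativity of Convex Polynomials over Non-Convex Sets

Throughout, $m\ge2$. Let $\mathbb R[x]_d$ be the space of polynomials of degree at most $d$, and $\operatorname{Pos}(S)$ the set of polynomials non-negative on $S$. For $\Omega=\{b\geq0\}$, put

$$Q_N=\{\sigma_0+\sigma_1b:\ \sigma_0,\sigma_1\text{ are SOS of degree at most }N\}.$$

This is a projected spectrahedron. The letters $c,C$ denote positive constants.

A polynomial $F$ is *strongly convex* if $\nabla^2F\succeq\theta I$ for some $\theta>0$. It is *SOS-convex* if $y^\top\nabla^2F(x)y$ is SOS in $(x,y)$. We call $F\in\mathbb R[x]_{2D}$ *strictly SOS-convex* if

$$y^\top\nabla^2F(x)y-\theta(1+|x|^2)^{D-1}|y|^2$$

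is SOS for some $\theta>0$. This implies both preceding properties. It is an open condition in $\mathbb R[x]_{2D}$, because the subtracted term has a positive definite Gram matrix in the monomials $x^\alpha y_i$, $|\alpha|<D$.

A family of functions on $S$ is *uniformly SOS* if its members are sums of squares of elements of one finite-dimensional space of semi-algebraic functions on $S$.

**Proposition 2.1 (Known results).**

1. [4, 5, 10] Projected spectrahedra are preserved by finite intersections and sums, affine images and preimages, closures, conic hulls, dual cones, and convex hulls of finite unions. Epigraphs of SOS-convex polynomials are projected spectrahedra.
2. [16] The closed convex hull of a semi-algebraic set of dimension at most one is a projected spectrahedron. By duality, so is the cone of non-negative elements in any finite-dimensional space of semi-algebraic functions on such a set.
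3. [17], [18, Theorem 2.10, Remarks 2.11–2.12] The affine functions non-negative on a closed projected spectrahedron are uniformly SOS on it.
4. [20] If $\Omega=\{b\ge0\}$ is compact, every polynomial positive on $\Omega$ belongs to some $Q_N$.

Let $\Omega$ be a smooth domain and $F\in\operatorname{Pos}(\Omega)$. We distinguish two types of zeros $z\in\Omega$.

- **Type I:** $\nabla F(z)=0$ and $\nabla^2F(z)\succ0$.
- **Type II:** $z\in\partial\Omega$, $\nabla F(z)\ne0$, and the Hessian of $F|_{\partial\Omega}$ at $z$ has corank at most one.

The last step of the next proof is a uniform version of the local-global argument of Scheiderer [15] and Marshall [9].

**Theorem 2.2 (Uniform degree bound at degenerate zeros).** *Let $\Omega$ be a smooth domain. Suppose $\bar F\in\mathbb R[x]_d\cap\operatorname{Pos}(\Omega)$ has finitely many zeros in $\Omega$, all of type I or II. Then there is $N$ such that $Q_N$ contains every $F\in\mathbb R[x]_d\cap\operatorname{Pos}(\Omega)$ sufficiently close to $\bar F$.*

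*Proof.* Otherwise there are $F_n\in\operatorname{Pos}(\Omega)\setminus Q_n$ with $F_n\to\bar F$. We pass to subsequences freely. Convergence of polynomials means coefficientwise convergence in bounded degree. Convergence of real-analytic functions near a point means uniform convergence on a fixed complex neighbourhood. Bars denote limits.

**[Local certificates].** We prove two statements at each zero $z$.

(a) Near $z$, we have $F_n=\sum_i p_{n,i}^2+b\sum_iq_{n,i}^2$, with a fixed number of convergent analytic functions.

(b) For $k=1,\dots,m$, there are monic real univariate polynomials $P_{n,k}$ of fixed positive degree, with roots tending to $z_k$, such that $P_{n,k}(x_k)^2\le CF_n(x)$ on $\Omega$ near $z$.

For type I, let $\zeta_n\to z$ minimize $F_n$ on the intersection of $\Omega$ with a small ball. Then $\nabla F_n(\zeta_n)=\beta_n\nabla b(\zeta_n)$, where $\beta_n\ge0$, $\beta_nb(\zeta_n)=0$ and $\beta_n\to0$. Taylor's formula gives

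$$F_n=F_n(\zeta_n)+\beta_nb+(x-\zeta_n)^\top A_n(x)(x-\zeta_n),\qquad \bar A(z)\succ0.$$

Cholesky factorization proves (a), and $P_{n,k}=x_k-\zeta_{n,k}$ proves (b).

For type II, $\nabla\bar F(z)$ is a positive multiple of $\nabla b(z)$. Choose analytic coordinates $(t,y,b)$ centred at $z$, with $y\in\mathbb R^{m-2}$ and $\partial_y^2\bar F(z)\succ0$. The implicit function theorem gives convergent $Y_n(t)$ with $\partial_yF_n(t,Y_n(t),0)=0$. Hence

$$F_n=\varphi_n(t)+(y-Y_n(t))^\top A_n\,(y-Y_n(t))+b\,u_n,\tag{1}$$

where all terms converge, $\bar A(z)\succ0$ and $\bar u(z)>0$.

The functions $\varphi_n$ are non-negative near $0$, and $\bar\varphi$ has an isolated zero there. Thus $\varphi_n=e_nW_n$, where $e_n$ converges, $\bar e(0)>0$, and $W_n$ is a monic real polynomial of fixed degree with roots $\tau_{n,j}\to0$. It follows that $W_n\ge0$ on $\mathbb R$. So $W_n$ is a sum of two squares of polynomials with bounded coefficients, and (a) follows.

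Let $\zeta_{n,j}\in\mathbb C^m$ have coordinates $(\tau_{n,j},Y_n(\tau_{n,j}),0)$. These points form a conjugation-invariant list. On $\Omega$ near $z$,

$$\prod_j|x-\zeta_{n,j}|\le C\big(W_n(t)+|y-Y_n(t)|+b\big)\le C'\sqrt{F_n}.$$

Thus $P_{n,k}=\prod_j(x_k-(\zeta_{n,j})_k)$ proves (b).

**[A polynomial identity].** Multiply the polynomials in (b) over all zeros, and keep the name $P_{n,k}$. Then $P_{n,k}^2\le CF_n$ on all of $\Omega$. For a small fixed $\theta>0$,

$$F_n':=F_n-\theta\sum_kP_{n,k}^4\ge F_n/2\quad\text{on }\Omega.$$

The limit of $F'_n$ has the same zeros as $\bar F$, with the same 2-jets. So (a) applies to $F'_n$ at these zeros. It also holds at every other point of $\mathbb R^m$. Where the limit is positive, take a square root. Where $b<0$, use

$$F'_n=\Big(\frac{F'_n+1}{2}\Big)^2+b\Big(\frac{F'_n-1}{2\sqrt{-b}}\Big)^2.$$

The common complex zeros of the $P_{n,k}(x_k)$ tend to a finite real grid. Near this grid, replace each analytic function in (a) by its Hermite interpolant modulo $(P_{n,1}^5,\dots,P_{n,m}^5)$. The interpolants are real polynomials. They converge, because they are given by iterated Cauchy integrals on fixed contours. We obtain a convergent sequence $s_{n,0}$ in a fixed $Q_{N_0}$ such that

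$$F'_n-s_{n,0}=\sum_k r_{n,k}P_{n,k}^5.$$

Successive Euclidean division gives convergent quotients $r_{n,k}$. Put $a_{n,0}=1$, and for $k\geq1$ put $s_{n,k}=P_{n,k}^4$ and $a_{n,k}=\theta+r_{n,k}P_{n,k}$. Then

$$F_n=\sum_{k=0}^m a_{n,k}s_{n,k},\tag{2}$$

and every $\bar a_k$ is positive at the zeros of $\bar F$. If $\bar F$ has no zeros, use $F_n=F_n\cdot1$ in place of (2).

**[Making the coefficients positive].** Let $s_n=\sum_ks_{n,k}$. By (2), $\bar s>0$ wherever $\bar F>0$ on $\Omega$. Choose $c>0$ with $c\bar s<1$ on $\Omega$, and set $w_n=c\sum_{i=0}^{j-1}(1-cs_n)^i$. Since $(1-cs_n)^j+w_ns_n=1$,

$$F_n=\sum_k\big[(1-cs_n)^ja_{n,k}+w_nF_n\big]s_{n,k}.$$

On $\Omega$, the limit of the bracket is at least $(1-c\bar s)^j\bar a_k+c\bar F$. This is positive on a fixed neighbourhood of the zeros for every $j$, and positive elsewhere for large $j$. Fix such a $j$.

A polynomial positive on $\Omega$ is interior to a simplex of such polynomials. By Proposition 2.1(4), the whole simplex lies in one $Q_{N_1}$. Hence the brackets eventually lie in a fixed $Q_{N_1}$, and the $F_n$ lie in a fixed $Q_N$. This is a contradiction. ∎

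**Lemma 2.3 (Finite zero sets or rings).** *For a smooth domain with $m\ge3$, exactly one of the following holds.*

1. *Every strongly convex $F\in\operatorname{Pos}(\Omega)$ has finitely many zeros in $\Omega$, all of type I or II.*
2. *Some strongly convex $F\in\operatorname{Pos}(\Omega)$ has only zeros of type II, and they include an analytically embedded circle.*

*In particular, the second alternative holds if and only if $\Omega$ has a ring.*

*Proof.* Suppose first that $\nabla^2b$ has at most one positive eigenvalue on each tangent space of $\partial\Omega$. Let $F\in\operatorname{Pos}(\Omega)$ be strongly convex. A zero with $\nabla F=0$ is of type I and is the only zero. At any other zero, $\nabla F=\beta\nabla b$ with $\beta>0$, and the Hessian of $F|_{\partial\Omega}$ is the restriction of $\nabla^2F-\beta\nabla^2b$. On its kernel, $\nabla^2b$ is positive definite. So the zero is of type II.

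Formula (1), for a constant sequence, does not require an isolated zero. It shows that the zero set is locally a point or an analytic arc. By compactness, it is a finite union of points and circles. One of the alternatives follows.

Otherwise, choose coordinates $x=(v,w,n)\in\mathbb R^2\times\mathbb R^{m-3}\times\mathbb R$ at a boundary point, with tangent space $n=0$ and $\partial_v^2b(0)\succ0$. For large $\Lambda$, the polynomial $F_*=b+\Lambda(b^2+|w|^2)$ has positive definite Hessian at $0$. Put $q=|x|^2-\varepsilon^2$. By Lemma A.1 and openness, $F_*+q^2+Mq^D$ is strictly SOS-convex for suitable even $D$, large $M$ and small $\varepsilon>0$. It is non-negative on $\Omega$. Its zero set there is the circle $\{b=0,w=0,q=0\}$. These equations are transversal, so all the zeros are of type II. ∎

**Theorem 2.4 (Arbitrary planar sets).** *Let $S\subset\mathbb R^2$ be compact and semi-algebraic. Let $\mathcal K$ be a convex cone generated by finitely many affine or strongly convex polynomials. Then $\mathcal K\cap\operatorname{Pos}(S)$ is a projected spectrahedron.*

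*Proof.* Work in some $\mathbb R[x]_d\supset\mathcal K$. Call a set *certified on $S'$* if it lies in a projected spectrahedron contained in $\operatorname{Pos}(S')$. By taking convex hulls, finite unions of certified sets are certified. By taking intersections, a set certified on each of finitely many $S'$ is certified on their union.

Fix $0\ne\bar F\in\mathcal K\cap\operatorname{Pos}(S)$ and $z\in S$. We certify the members of $\operatorname{Pos}(S)$ near $\bar F$ on a neighbourhood of $z$ in $S$. This suffices, by compactness of $S$ and of the unit sphere of $\mathcal K\cap\operatorname{Pos}(S)$.

**[Non-critical points].** If $\bar F(z)>0$, use a small polytope about $\bar F$. If $\nabla\bar F(z)\ne0$, choose a closed disc $W$ about $z$ and a polytope about $\bar F$ whose members have no critical point in $W$. Such a member is non-negative on $S\cap W$ exactly when it is non-negative on $\partial(S\cap W)$. Proposition 2.1(2) applies.

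**[Critical zeros].** In the remaining case $\bar F$ is strongly convex. After an affine change, $z=0$ and $\bar F=|x|^2+O(|x|^3)$. Cut $S$ by finitely many rays and apply cell decomposition. Near $0$, it is the union of a set of dimension at most one and finitely many sectors. Each sector, after a rotation, has the form

$$S'=\{0\le x_1\le\delta,\ \psi_1(x_1)\le x_2\le\psi_2(x_1)\}.$$

Here the $\psi_i$ are semi-algebraic and $C^1$, with $\psi_i(0)=0$ and $|\psi_i'|\le1/10$. On $(0,\delta]$ they are $C^2$ and satisfy $\psi_1<\psi_2$. By Proposition 2.1(2), it suffices to treat one sector.

For small $\delta$, all $t\in[0,\delta]$ and $t_0\in(0,\delta]$ satisfy

$$t_0\,|\psi_i(t)-\psi_i(t_0)-\psi_i'(t_0)(t-t_0)|\le(t-t_0)^2/20.\tag{3}$$

If $|t-t_0|\le t_0/2$, this follows from $t\psi_i''(t)\to0$, a consequence of the Puiseux expansion. Otherwise it follows because $\psi_i'$ has small oscillation on $[0,\delta]$.

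Let $W$ be the disc of radius $2\delta$. Shrink $\delta$, and take $F\in\operatorname{Pos}(S')$ in a small polytope about $\bar F$, so that $\|\nabla^2F-2I\|\le1/10$ on $W$.

Suppose $\nabla F(0)^\top e\ge0$ for $e=(1,1)$ or $e=(1,-1)$. This linear condition on $F$ forces $\nabla F^\top e>0$ on $S'\setminus\{0\}$. So these $F$ are certified by their non-negativity on $\partial S'$.

Otherwise $\nabla F(0)=(-a_1,a_2)$ with $|a_2|<a_1$. Let $p$ minimize $F$ on $S'$; it tends to $0$ as $F\to\bar F$. We can move to the right from $p$ along the graph of a convex combination of $\psi_1$ and $\psi_2$. So $\nabla F(p)^\top(1,\sigma)\ge0$ for some $|\sigma|\le1/10$. This gives $0.9a_1\le3p_1$, and therefore $p_1>0$ and $|\nabla F(p)|\le10p_1$.

The optimality conditions now give

$$\nabla F(p)=\beta\nabla w(p),\qquad \beta w(p)=0,\qquad 0\le\beta\le10p_1,$$

where $w$ is $x_2-\psi_1(x_1)$ or $\psi_2(x_1)-x_2$. Write $D_f=f-f(p)-\nabla f(p)^\top(x-p)$. Then

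$$F=F(p)+\beta w+\big[D_F-\tfrac12(x_1-p_1)^2\big]+\big[\tfrac12(x_1-p_1)^2-\beta D_w\big].$$

The first bracket is non-negative on $W$ and close to $\bar F-x_1^2/2$. By Theorem 2.2 for the disc $W$, it lies in a fixed $Q_N$. The second bracket lies in the span of $1,x_1,x_1^2,\psi_1,\psi_2$, and is non-negative on $[0,\delta]$ by (3). Proposition 2.1(2) applies to it. Thus $F|_{S'}$ lies in a fixed sum of projected spectrahedra of non-negative functions. ∎

## 3 Obstructions to Semi-Definite Representability

The first obstruction needs only one concave direction at one boundary point. Passing to initial forms is Scheiderer's method [17], and fractional powers play a related role in [1].

**Theorem 3.1 (Obstruction from a kink).** *Let $\Omega$ be a smooth domain with $m\ge3$. Suppose $\nabla^2b$ is positive in some tangent direction at some boundary point. Then there are an affine function $y$ and a simplex $\Pi$ of strictly SOS-convex polynomials with the following property. The functions $F+\max\{0,-y\}$, $F\in\Pi$, that are non-negative on $\Omega$ are not uniformly SOS.*

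*Proof.* **[A model polynomial].** Put

$$f(s,y)=y^2+2(1-s^2)y+s^2(1-s^2)^2=(y+1-s^2)^2+(s^2-1)^3.$$

The two expressions show that $f\ge0$ for $y\ge0$. We claim that $f$ is not a sum of squares $\sum p_i^2$ in $\mathbb R[s,y^{1/q}]$ for any $q$.

Give $s,y$ the weights $1,3$. Each $p_i$ would have weight at most $3$, so

$$p_i=c_iy+\sum_{0\le j<1}p_{ij}(s)y^j,\qquad \deg p_{ij}\le3-3j.$$

Since $f(\pm1,y)=y^2$, every $p_{ij}$ vanishes at $\pm1$. Hence $p_{ij}=0$ for $j>1/3$. Let $j$ be the largest remaining exponent. If $j>0$, then $0<2j<1$, and the coefficient of $y^{2j}$ in $f$ is $\sum_ip_{ij}^2\neq0$, which is false. So all $p_i$ are polynomials in $s,y$. This contradicts $f(0,-1)=-1$.

**[Embedding the model].** Choose coordinates $x=(t,y,w,n)$ at the boundary point, with $w\in\mathbb R^{m-3}$, tangent space $n=0$ and $\partial_t^2b(0)>0$. Let $X(t,y)$ parametrize $\{b=0,w=0\}$ near $0$ as a graph. Define

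$$f_\varepsilon(s,y)=\varepsilon^6f(s/\varepsilon,y/\varepsilon^3)=y^2+2\varepsilon(\varepsilon^2-s^2)y+s^2(\varepsilon^2-s^2)^2,$$

$$F_{\varepsilon,t_0}=b+\Lambda\big(b^2+|w|^2+f_\varepsilon(t-t_0,y)\big)+M|x-X(t_0,0)|^{2D}.$$

For large $\Lambda$, we have $\nabla^2F_{0,0}(0)\succ0$. By Lemma A.1, choose $D\ge4$ and $M$ so that $F_{0,0}$ is strictly SOS-convex. Let $\Pi$ be a simplex of such polynomials with $F_{0,0}$ in its interior.

For small $\varepsilon>0$ and $|t_0|$, we have $F_{\varepsilon,t_0}\in\Pi$. Moreover, $\Lambda f_\varepsilon(t-t_0,y)\ge\min\{0,y\}$ on $\Omega$. So $F_{\varepsilon,t_0}+\max\{0,-y\}\ge0$ there.

**[Passing to the limit].** Suppose these functions are sums of squares from a finite-dimensional space $U$ of semi-algebraic functions. We may assume that $U$ consists of bounded functions. Pull it back by $X$.

We use Puiseux's theorem with parameters [12]. For all but finitely many $t_0$, a bounded semi-algebraic function is a convergent series in $s=t-t_0$ and some $y^{1/q}$, near $(t_0,0)$ on the side $y>0$. Fix a small $t_0$ and a $q$ that work for all of $U$.

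Choose a basis $g_j$ of these series whose initial forms $\hat g_j$, of weights $\omega_j$, are linearly independent. As $\varepsilon\to0$, for $y>0$,

$$\varepsilon^{-\omega_j}g_j(\varepsilon s,\varepsilon^3y)\to\hat g_j(s,y),\qquad \varepsilon^{-6}F_{\varepsilon,t_0}(X(t_0+\varepsilon s,\varepsilon^3y))\to\Lambda f(s,y).$$

The positive semi-definite Gram matrices in this rescaled basis are bounded. To see this, evaluate at finitely many points where the evaluation matrix of the $\hat g_j$ is invertible. A limiting Gram matrix makes $f$ a sum of squares in $\mathbb R[s,y^{1/q}]$, a contradiction. ∎

The second obstruction needs no kink. Formula (1) gives analytic certificates near the real points of a ring of type II, so we look at non-real points. Non-real singularities are known to obstruct polynomial sums of squares on a fixed curve [13]. Here we place a cusp in general position, so that no choice of semi-algebraic functions can remove it.

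**Theorem 3.2 (Obstruction from a non-real cusp).** *Let $\Omega=\{b\ge0\}$ be a smooth domain with $m\ge3$, and let the leading form of $b$ be negative definite. If $\Omega$ has a ring, there is a simplex $\Pi$ of strictly SOS-convex polynomials such that $\Pi\cap\operatorname{Pos}(\Omega)$ is not uniformly SOS.*

*Proof.* Suppose not. In each even degree, cover the strictly SOS-convex polynomials by the interiors of countably many simplices of such polynomials. To each simplex attach a space $U$ that makes its non-negative members uniformly SOS.

Choose $R$ such that $\rho=(1+|x|^2)/(1+R^2)\le1/4$ on $\Omega$, and let $\mathbb B=\{|x|\le R\}$. Below, a *small* polynomial is one with small norm in $C^2(\mathbb B)$.

**[Normal form along a ring].** Take $F$ from Lemma 2.3(2), and put

$$\xi=|\nabla b|^2\nabla F-(\nabla b^\top\nabla F)\nabla b.$$

Let $\Gamma_0\subset\mathbb C^m$ be the Zariski closure of one circle of zeros. It is an irreducible curve on which $b,F,\xi$ vanish. Near a real point of $\Gamma_0$, formula (1) describes their common complex zeros as $\{b=0,\ y=Y(t),\ \varphi(t)=0\}$. Hence $\varphi\equiv0$ there, and $Z=\Gamma_0\cap\mathbb R^m$ is a union of circles.

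Add to $F$ a small positive multiple of the sum of squares of real generators of the ideal of $\Gamma_0$. Now its zero set in $\Omega$ is exactly $Z$, all zeros are still of type II, and $\nabla^2F\succ0$ on $\mathbb B$.

The normal bundle of $Z$ in $\partial\Omega$ is orientable, hence trivial. Approximate a frame by polynomial vector fields $\nu_1,\dots,\nu_{m-2}$, and set $G_i=\nu_i^\top\xi$. Then $G=0$ on $Z$. The type II condition makes $(b,G)$ a submersion along $Z$.

At each point of $Z$, the analytic germ of $F$ lies in the ideal generated by $b$ and the $G_iG_j$. By faithful flatness, the same holds in the algebraic local ring. Let $E$ be the sum of squares of generators of the ideal quotient $(b,G_iG_j):F$. Then

$$EF=G^\top AG+bB,$$

with a symmetric polynomial matrix $A$, a polynomial $B$, and $E>0$ on $Z$. Comparing gradients gives $B>0$ on $Z$. Comparing Hessians on $\partial\Omega$ gives $A\succ0$ on $Z$.

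Let $\Sigma$ be the unique irreducible component of $\{b=G_2=\dots=G_{m-2}=0\}\subset\mathbb C^m$ containing $\Gamma_0$. It is a surface defined over $\mathbb R$. Fix a compact neighbourhood $W\subset\mathbb B$ of $Z$ such that:

- $E>0$, $B>0$ and $A\succ0$ on $W$;
- $(b,G)$ is a submersion on $W$;
- all solutions of $b=G_2=\dots=G_{m-2}=0$ in $W$ lie on $\Sigma$.

**[Choice of a complex point].** A semi-algebraic function on $\Sigma\cap\mathbb R^m$ is generically continuous, and generically satisfies a square-free polynomial equation over $\mathbb R[\Sigma]$. Remove the exceptional points, the singular locus, and the zeros of the leading coefficient and discriminant. For each $U$ this gives a proper algebraic subset $Y_U\subset\Sigma$ with the following property. Elements of $U$ are analytic on $\Sigma$ at real points outside $Y_U$, and their germs continue holomorphically along every path in $\Sigma\setminus Y_U$.

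After a rotation, $x_1,x_2$ are local coordinates at generic points of $\Sigma$. By Baire's theorem, there is such a point $p$ with

$$p\notin\bigcup_UY_U,\qquad E(p)\ne0,\qquad p_1\notin\mathbb R,\qquad |p_1|>R.$$

Put $u=(x_1-p_1)(x_1-\bar p_1)$ and $v=x_2-\alpha x_1-\beta$, with real $\alpha,\beta$ chosen so that $v(p)=0$. These real polynomials are local coordinates on $\Sigma$ at $p$, and $u>0$ on $\mathbb R^m$.

Every complex 3-jet at $p$ is attained by arbitrarily small real polynomials. Indeed, since $p\neq\bar p$, real polynomials of some fixed degree attain all 3-jets. Let $r_j$, of this degree, attain the desired jet multiplied by $(R/x_1)^j$. Its coefficients can be taken to decay exponentially in $j$. Then $(x_1/R)^jr_j$ has the desired jet and tends to zero in $C^2(\mathbb B)$.

**[Creating a cusp].** Let $\mathfrak m$ be the maximal ideal of $\Sigma$ at $p$. Choose a small real polynomial $e$ and a small real symmetric polynomial matrix $A'$ such that

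$$\hat G_1:=G_1+Ee\equiv v^2-u^3 \pmod{\mathfrak m^4},\qquad H:=A/E+A'\equiv uI\pmod{\mathfrak m^2}.\tag{4}$$

Adding $u^4\ell$ to $e$, with $\ell$ affine, preserves (4). On $\Sigma\setminus\{Eu=0\}$, the resulting curves $\hat G_1=0$ are hyperplane sections under the embedding

$$x\mapsto\big(x,(G_1+Ee)/(Eu^4)\big).$$

A generic hyperplane section of an irreducible surface is irreducible, by Bertini's theorem [7, Theorem 6.3]. Taking $\ell$ small, real and generic, we may therefore assume that the curve is irreducible. Call its closure $\Gamma$.

Put $\hat G=(\hat G_1,G_2,\dots,G_{m-2})$ and

$$\hat F=F+2e(AG)_1+Ee^2A_{11}+\hat G^\top A'\hat G=\hat G^\top H\hat G+bB/E.$$

The first expression shows that $\hat F$ is a polynomial close to $F$. With $e,A'$ small enough, $\nabla^2\hat F\succ0$ on $\mathbb B$, $\hat F>0$ on $\Omega\setminus\operatorname{int}W$, and $H\succ0$ on $W$. Also, $(b,\hat G)$ is a submersion on $W$ with a non-empty zero set $\hat Z\subset\Gamma\cap\operatorname{int}W$.

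By (4), $\Gamma$ has an ordinary cusp at $p$. In a normalizing parameter $s$, the functions $u,v,H_{11}$ have orders exactly $2,3,2$. The analytic local ring of the cusp consists of the series with no linear term in $s$.

The real rational functions $(v/u)H_{i1}$ and $(v/u)^2H_{11}$ on $\Gamma$ are $O(s^2)$, so they are regular at $p$. Clearing denominators gives real polynomials $T,K_i,P$ with $T(p)\neq0$ such that

$$K_i=\chi H_{i1},\qquad P=\chi^2H_{11}\quad\text{on }\Gamma,\qquad\text{where }\chi=Tv/u.\tag{5}$$

The function $\chi$ has order exactly one in $s$.

**[A non-negative family].** For $\eta>0$, put

$$F_\eta=\hat F+b^2\rho^k+2\eta K^\top\hat G+\eta^2P+\kappa\eta^3.$$

By Lemma A.2, we can fix $k$ so that $\hat F+b^2\rho^k$ is strictly SOS-convex, of degree larger than the other terms. For any fixed $\kappa$ and small $\eta$, all $F_\eta$ then lie in one of our simplices. Let $U$ be its space.

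By (5), $P-K^\top H^{-1}K$ vanishes on $\hat Z$. It is therefore $O(|\hat G|+|b|)$ on $W$. With $z=\hat G+\eta H^{-1}K$, completing the square gives

$$F_\eta\ge c|z|^2+cb-C\eta^2(|z|+\eta+b)+\kappa\eta^3\quad\text{on }W\cap\Omega.$$

Fix $\kappa>C$. For small $\eta$, the right side is non-negative, and $F_\eta>0$ on $\Omega\setminus\operatorname{int}W$. Hence $F_\eta=\sum_{i=1}^{\dim U}g_{\eta,i}^2$ with $g_{\eta,i}\in U$.

**[The contradiction].** Since $p\notin Y_U$, the set $\Gamma\cap Y_U$ is finite. Choose a short closed arc $I\subset\hat Z\setminus Y_U$, with coordinates $(t,\hat G_1)$ on $\Sigma$ near it. Write $U=U_0\oplus U_1$, where $U_0$ consists of the functions vanishing on $I$.

The $g_{\eta,i}$ are bounded in $U$. Since $F_\eta=O(\eta^2)$ on $I$, their $U_1$-components are $O(\eta)$. Along a sequence $\eta\to0$, let their $U_0$-components tend to $g_i$, and let their $U_1$-components, divided by $\eta$, tend to $k_i$. The quotient $a_i=g_i/\hat G_1$ is analytic near $I$.

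Evaluate $F_\eta/\eta^2$ at the point with coordinates $(t,\eta w)$, and let $\eta\to0$. By (5),

$$\sum_i(wa_i+k_i)^2=H_{11}(w+\chi)^2\quad\text{on }I,\ \text{for all }w\in\mathbb R.$$

Comparing leading coefficients, and then setting $w=-\chi$, gives

$$\sum_ia_i^2=H_{11},\qquad k_i=\chi a_i.\tag{6}$$

The irreducible curve $\Gamma$ stays connected when finitely many points are removed. So we can continue $g_i,k_i$ along a path in $\Gamma$ to a point near $p$, avoiding $Y_U$ and the zeros of $Eu$ and $d\hat G_1|_\Sigma$. The vanishing of $g_i$ on $\Gamma$ and the identities (6) persist.

Since $p\notin Y_U$, the continued functions are holomorphic on a neighbourhood of $p$ in $\Sigma$. The cusp is an irreducible germ whose ideal is generated by $\hat G_1$. Thus $a_i=g_i/\hat G_1$ is also holomorphic at $p$.

On the cusp, neither $a_i$ nor $k_i$ has a linear term in $s$. As $\chi$ has order one, $k_i=\chi a_i$ forces $a_i(p)=0$. Then $a_i=O(s^2)$, and (6) gives $H_{11}=O(s^4)$. This contradicts the fact that $H_{11}$ has order two. ∎

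## 4 Moment Problems over Non-Convex Supports

The epigraph of $\operatorname{val}$ is the closed convex set

$$\mathcal E=\operatorname{conv}\{(h(x),g(x)):x\in\Omega\}+\mathbb R^{J+1}_+.$$

The affine functions non-negative on $\mathcal E$ form the cone

$$\mathcal L=\Big\{(\lambda_0,\lambda,\tau)\in\mathbb R_+^{J+1}\times\mathbb R:\ \lambda_0g+\sum_j\lambda_jh_j+\tau\ge0\text{ on }\Omega\Big\}.$$

**Lemma 4.1 (Dual criterion).** *Problem (P) has an exact SDP reformulation if and only if $\mathcal L$ is a projected spectrahedron. In that case the functions $\lambda_0g+\sum_j\lambda_jh_j+\tau$, with $(\lambda_0,\lambda,\tau)\in\mathcal L$, are uniformly SOS on $\Omega$.*

*Proof.* The equivalence follows from separation and Proposition 2.1(1). For the second assertion, pull back Proposition 2.1(3) by the semi-algebraic map $(h,g)$. ∎

**Theorem 4.2 (Exact SDPs on all planar supports).** *Let $\Omega=S_1\cup\dots\cup S_r$, with $S_k\subset\mathbb R^2$ compact and semi-algebraic, and let*

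$$g(x)=\min\{g^k(x):x\in S_k\}.$$

*If each of the polynomials $g^k,h_j$ is affine or strongly convex, the moment problem has an exact SDP reformulation. This includes every min-max cost in (P) with such pieces.*

*Proof.* The set $\mathcal E$ is still closed, since it is generated by the compact sets $(h,g^k)(S_k)$. The cone $\mathcal L$ is defined by the finitely many conditions

$$\lambda_0g^k+\sum_j\lambda_jh_j+\tau\in\operatorname{Pos}(S_k).$$

Apply Theorem 2.4 and Lemma 4.1. For a min-max cost, use the sets $\Omega\cap\{g=g_\ell^k\}$. ∎

**Theorem 4.3 (Supports for piecewise SOS-convex moment optimization).** *For a smooth domain with $m\ge3$, the following are equivalent.*

1. *(P) has an exact SDP reformulation for all SOS-convex data.*
2. *(P) has one whenever each datum is affine or strictly SOS-convex.*
3. *Every connected component of $\Omega$ is a projected spectrahedron.*

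*Proof.* The implication (1)⇒(2) is immediate.

**[(2)⇒(3)].** Suppose $\nabla^2b$ is positive in some tangent direction. In the notation of Theorem 3.1, take $g=\max\{0,-y\}$ and let the $h_j$ be the vertices of $\Pi$. This contradicts Lemma 4.1. Hence $\nabla^2b$ is negative semi-definite on all tangent spaces. By the classical curvature criterion for connected smooth domains, every component is convex.

Fix a component $S$. Choose affine functions $\ell_i$ that are negative on $S$, such that each other component lies in some $\{\ell_i>0\}$. For $g=\max\{0,\ell_1,\ell_2,\dots\}$ and $h=(x,-x)$, we have

$$S=\{x:(x,-x,0)\in\mathcal E\}.$$

Thus $S$ is a projected spectrahedron.

**[(3)⇒(1)].** This is essentially the result of [6]. The set $\mathcal E$ is the convex hull of the union, over components $S$ and indices $k$, of

$$\{(\gamma,t):\exists x\in S,\ h_j(x)\le\gamma_j,\ g^k_\ell(x)\le t\ \text{ for all }j,\ell\}.$$

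Proposition 2.1(1) applies. ∎

Now let $L=1$, so that $g=\min_kg^k$. We associate with (P) the SOS program

$$\sup_{\lambda\ge0,\ \tau}\Big\{-\lambda^\top\gamma-\tau:\ g^k+\sum_j\lambda_jh_j+\tau\in Q_N,\ k=1,\dots,r\Big\}.\tag{D$_N$}$$

**Theorem 4.4 (Exact SDPs, rings and atomic solutions).** *Let $\Omega=\{b\ge0\}$ be a smooth domain with $m\ge3$, and let the leading form of $b$ be negative definite. For problems with $L=1$, the following are equivalent.*

1. *$\Omega$ has no ring.*
2. *For all strongly convex data, there is $N$ such that $\operatorname{val}(\gamma)=\sup(\mathrm D_N)$ for every $\gamma$.*
3. *For all strongly convex data, (P) has an exact SDP reformulation.*
4. *For all strictly SOS-convex data with $r=1$, (P) has an exact SDP reformulation.*
5. *For all strongly convex data and all $\gamma$, every optimal measure is finitely supported.*

*Statement (1) implies the others without the assumption on the leading form.*

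*Proof.* **[(1)⇒(2) and (3)].** Let $\mathcal K_k$ be the polyhedral cone generated by $g^k$, the $h_j$ and $\pm1$. A non-zero element of $\mathcal K_k\cap\operatorname{Pos}(\Omega)$ is a positive constant or is strongly convex. By Lemma 2.3, Theorem 2.2 applies to it.

Compactness of the unit sphere gives one $N$ with $\mathcal K_k\cap\operatorname{Pos}(\Omega)\subset Q_N$ for all $k$. So $\mathcal L$ is a projected spectrahedron, which proves (3). The proper closed convex function $\operatorname{val}$ is the supremum of its affine minorants. These are exactly the functions $-\lambda^\top\gamma-\tau$ with $(1,\lambda,\tau)\in\mathcal L$, which proves (2).

**[(2)⇒(3)⇒(4)].** Under (2), $\mathcal E$ is an affine section of the dual of a semi-definite representable cone. This gives (3), and (4) is a special case.

**[(4)⇒(1)].** If there is a ring, let $g,h_1,\dots,h_J$ be the vertices of the simplex in Theorem 3.2. Lemma 4.1 rules out an exact SDP.

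**[(1)⇔(5)].** Let $\mu$ be optimal. A hyperplane supporting $\mathcal E$ at $(\gamma,\operatorname{val}(\gamma))$ gives $(\lambda_0,\lambda,\tau)\in\mathcal L$ with $(\lambda_0,\lambda)\neq0$ and

$$\mathbb E_\mu\Big[\lambda_0g+\sum_j\lambda_jh_j+\tau\Big]\le0.$$

Hence $\mu$ is supported on the union of the zero sets of the $r$ strongly convex polynomials $\lambda_0g^k+\sum_j\lambda_jh_j+\tau\in\operatorname{Pos}(\Omega)$. Under (1), this union is finite by Lemma 2.3.

Conversely, suppose a strongly convex $g$ is minimized along a circle. With no active moment constraints, normalized arc length on that circle is optimal. ∎

**Corollary 4.5 (Affine data).** *Let $\Omega$ be a smooth domain with $m\geq3$ and no ring. Suppose all principal curvatures are positive at every point where a supporting hyperplane touches $\Omega$. Then statements (2) and (3) of Theorem 4.4 also hold when some of the data are affine.*

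*Proof.* The zeros of a non-constant affine function in $\operatorname{Pos}(\Omega)$ are non-degenerate minima on $\partial\Omega$. They are therefore finite in number and of type II. The same compactness argument applies. ∎

## 5 Applications to Newsvendor Problems and Explicit Supports

The absence of rings can often be checked directly.

**Proposition 5.1.** *A smooth domain whose slices $\Omega\cap\{x_1=t\}$ are all convex has no ring.*

*Proof.* A strongly convex polynomial has at most one minimizer in each slice. But $x_1$ cannot be injective on a circle. ∎

**Newsvendor problems.** For order quantities $q_i$ and demands $x_i$, the negative of the shortage cost is

$$-\sum_i\max\{x_i-q_i,0\}=\min_{I\subset\{1,\dots,m\}}\sum_{i\in I}(q_i-x_i).$$

Prescribe the means, and bound any strongly convex polynomial moments, such as $|x|^2$ and $|x|^2+|x|^4$. For two products, Theorem 4.2 gives an exact SDP on every compact semi-algebraic demand region.

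**A dumbbell.** For $m\ge3$ and $1<a<\sqrt2$, let

$$\Omega=\{x:|x-e_1|^2|x+e_1|^2\le a^4\}.$$

This is a connected non-convex smooth domain. Its slices are balls, so it has no ring. Its meridian is a Cassini oval, with curvature $(3|x|^4+1-a^4)/(2a^2|x|^3)$. Supporting hyperplanes touch only where $|x|\ge1$, and there all principal curvatures are positive.

By Corollary 4.5, the Newsvendor problem on a translate of $\Omega$ is solved by one program $(\mathrm D_N)$ for all moment bounds. However, by Theorem 3.1, some SOS-convex moment problem on $\Omega$ whose cost is a maximum of two affine functions has no exact SDP.

**A solid torus.** Let

$$\Omega=\{x\in\mathbb R^3:16(x_1^2+x_2^2)-(|x|^2+3)^2\ge0\}.$$

Its convex hull is the sum of a disc and a ball, so it is second-order cone representable. The polynomial $|x|^2$ is minimized along the inner equator, which is a ring. By Theorem 4.4, some problem (P) with strictly SOS-convex data and $r=L=1$ has no exact SDP reformulation. The extension proposed in [6] therefore fails even for a polynomial cost.

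A planar annulus also has a ring, but Theorem 4.2 applies to it. So the condition $m\geq3$ in Theorem 4.4 is necessary.

## 6 Conclusion and Outlook

Representability of the convex hull does not decide whether convex moment problems have exact SDPs. For affine or strongly convex data, planar supports present no obstruction. On smooth domains in higher dimensions, maxima in the cost force convex components. For minima of strongly convex polynomials, rings are the only obstruction.

Three questions remain open here. The positive results on non-convex supports do not cover non-affine data with degenerate Hessians. The degree $N$ is obtained by compactness, so we have no size bound for the SDPs. Finally, supports with singular boundary in dimension at least three are not classified.

## Appendix A: Constructing Strictly SOS-Convex Polynomials

Let $\partial$ denote differentiation in $x$ in the direction $y$. Write $P\succeq_s P'$ if $P-P'$ is SOS in $(x,y)$. We use two elementary facts.

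- A univariate polynomial non-negative on $[0,\infty)$ has the form $\sigma_0(t)+t\sigma_1(t)$ with $\sigma_i$ SOS. Its value at an SOS polynomial is therefore SOS.
- If $P$ is a quadratic form in $y$ whose coefficients have degree at most $2a$ in $x$, then $C(1+|x|^2)^a|y|^2\succeq_s\pm P$ for large $C$.

**Lemma A.1.** *Suppose $\nabla^2F(0)\succ0$ and $2D>\deg F$. Then $F+M|x|^{2D}$ is strictly SOS-convex for all large $M$.*

*Proof.* Discard the affine part of $F$, and put $M=\varepsilon^{2-2D}$. After substituting $\varepsilon x$ and dividing by $\varepsilon^2$, the polynomial tends to $Q+|x|^{2D}$, where $Q$ is a positive definite quadratic form. For some $\theta,\theta'>0$,

$$\partial^2(Q+|x|^{2D})\succeq_s(\theta+2D|x|^{2D-2})|y|^2\succeq_s\theta'(1+|x|^2)^{D-1}|y|^2.$$

Strict SOS-convexity is open and invariant under scaling, so the lemma follows. ∎

**Lemma A.2.** *Let $\Omega=\{b\ge0\}$, where $b$ has degree $d\ge2$ and negative definite leading form. Suppose $\rho=(1+|x|^2)/(1+R^2)\le1/4$ on $\Omega$. If $\nabla^2F\succ0$ on $\{\rho\le1\}$, then $F+b^2\rho^k$ is strictly SOS-convex for all large $k$.*

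*Proof.* The matrix Positivstellensatz [19] writes a matrix polynomial positive definite on $\{\rho\leq1\}$ as $S_0+(1-\rho)S_1$, with SOS matrices $S_i$. Apply it to $\nabla^2F-2\theta I$ for small $\theta>0$. Since $1-t+t^i/i\ge0$ on $[0,\infty)$, there are $a,C$, independent of $i$, with

$$\partial^2F\succeq_s(2\theta-C\rho^{i+a}/i)|y|^2.$$

Taking $i$ large gives an exponent $j$ such that

$$\partial^2F\succeq_s\theta(2-\rho^j)|y|^2.\tag{7}$$

Next,

$$\partial^2(b^2\rho^k)=\rho^{k-2}\big[k(k-1)(b\,\partial\rho)^2+4k(b\,\partial\rho)(\rho\,\partial b)+k\rho b^2\partial^2\rho+\rho^2\partial^2(b^2)\big].$$

For $k\ge2$, the sum of the first two terms is $\succeq_s-8(\rho\,\partial b)^2$. With $c_1=2/(1+R^2)$ and $C$ independent of $k$, we get

$$\partial^2(b^2\rho^k)\succeq_s\rho^{k-1}(kc_1b^2-C\rho^d)|y|^2.$$

The set $\{2\rho^d\ge2^{-d}\}$ misses $\Omega$, and $b^2/\rho^d$ is bounded below on it by a positive constant. So for small $c>0$, the polynomial $c_1b^2-c(2\rho^d-2^{-d})$ is positive and has positive definite leading form. By Reznick's theorem [14], the product of such a polynomial with any sufficiently high power of $1+|x|^2$ is SOS. Hence, for large $k$,

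$$\partial^2(b^2\rho^k)\succeq_s kc\,\rho^{k-1}(\rho^d-2^{-d})|y|^2.\tag{8}$$

The right sides of (7) and (8) add up to $\pi_k(\rho)|y|^2$, where

$$\pi_k(t)=\theta(2-t^j)+kc\,t^{k-1}(t^d-2^{-d}).$$

For large $k$, this polynomial is positive on each of $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, and has degree $k+d-1$. Thus $\pi_k(t)\ge\theta't^{k+d-1}$ on $[0,\infty)$ for some $\theta'>0$. This proves strict SOS-convexity in degree $2(k+d)$. ∎
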